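# Reaching EF1 Can Require $(1/2-o(1))m^2$ Beneficial Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchange of two indivisible goods is *beneficial* if both agents involved strictly gain from it. Yuen, Igarashi, Kamiyama, and Suksompong observed that, under additive utilities over $m$ goods, no sequence of beneficial exchanges is longer than $m(m-1)/2$. We show that this bound is asymptotically tight, leading constant included, even for a *shortest* sequence that achieves envy-freeness up to one good (EF1). For all large $n$ and all $s\ge2$, we construct an instance with $n$ agents holding $s$ goods each in which EF1 is reachable by beneficial exchanges, but only by $(1/2-O(n^{-1/10}))m^2$ of them, although one unrestricted exchange would suffice. For a fixed number of agents with bundles of equal size, the worst case is linear in $m$ for two agents and quadratic for three or more. Finally, when the number of agents is unbounded, the optimal number of beneficial exchanges is NP-hard to approximate within $m^{2-\varepsilon}$ for any fixed $\varepsilon>0$, even if a feasible sequence is given.

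## 1 Introduction

When indivisible goods are shared among agents, envy cannot always be avoided. The standard relaxation is *envy-freeness up to one good (EF1)*, which tolerates envy that vanishes once a single good is disregarded [Lipton et al., 2004; Budish, 2011]. An EF1 allocation is easy to find if the goods start out unowned. Often they already have owners, and the question becomes how much has to change.

Yuen et al. [2024] measured this change by the number of *exchanges*, in each of which two agents trade one good for another. For $n$ agents with additive utilities and $s$ goods each, they showed that fewer than $m=ns$ exchanges always lead to EF1. They also showed that the worst case is exactly $s(n-1)/2$ when $n$ divides $s$.

These exchanges are imposed by a central authority. In their Appendix B, the same authors considered *beneficial* exchanges, which both participants strictly prefer. They proved that deciding whether such exchanges can lead to EF1 is NP-complete. They also bounded the length of any beneficial sequence by $m/2$ for binary utilities and by $m(m-1)/2$ for general additive utilities.

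We ask how far the quadratic bound can be improved for a *shortest* sequence that reaches EF1. There are reasons to expect a large improvement. To approach the bound, nearly every good must change hands about $m$ times, and nearly every exchange must give both agents the smallest possible improvement. Since any two agents may trade, such a process seems bound to have shortcuts. For example, if each agent holds one good, a sequence of length exactly $m(m-1)/2$ takes everyone from her worst good to her best. Writing the resulting permutation as a product of two involutions gives the same outcome with at most $m$ beneficial exchanges.

Nevertheless, we show that neither the exponent nor the leading constant can be improved.

### 1.1 Our Results

Utilities are additive throughout. Consider the instances with $n$ agents holding $s$ goods each in which beneficial exchanges can lead to EF1. Let $f_{\rm ben}(n,s)$ be the largest number of beneficial exchanges that such an instance requires. Table 1 summarizes our bounds, which we prove in Section 3.

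| agents | bundle size | lower bound | upper bound |
|---|---|---|---|
| $n=2$ | $s\ge4$ | $s-2$ (Thm. 3.1) | $s-2$ (Thm. 3.1) |
| constant $n\ge3$ | $s\ge14$ | $\Omega(m^2)$ (Thm. 3.2) | $m(m-s)/2$ (Prop. 2.1) |
| $n\to\infty$ | $s\ge2$ | $(1/2-O(n^{-1/10}))m^2$ (Thm. 3.3) | $m(m-s)/2$ (Prop. 2.1) |

*Table 1: Bounds on $f_{\rm ben}(n,s)$, where $m=ns$.*

The last row is our main result, and it holds uniformly in $s$. In the instances behind it, a single unrestricted exchange reaches EF1. In the instances behind the middle row, two do. The main construction also shows that in a housing market with $n$ agents, any two of whom may swap, an agent can need $(1/2-o(1))n^2$ swaps in the market to obtain a good that is reachable for her.

In Section 4, we turn to computation with an unbounded number of agents. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish instances that need at most $m^\varepsilon$ beneficial exchanges from those that need at least $(1/2-\varepsilon)m^2$. This holds even if a beneficial sequence reaching EF1 is supplied.

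### 1.2 Additional Related Work

Frank and Suksompong [2026] proved a quadratic lower bound for two agents in the reconfiguration model of Igarashi et al. [2024]. There, the target allocation is prescribed and every intermediate allocation must be EF1, but exchanges need not be beneficial. Bredereck et al. [2026] studied how few goods must change owners to achieve fairness.

Beneficial exchanges have mostly been examined when each agent holds one good [Damamme et al., 2015; Brandt and Wilczynski, 2024]. Gourvès et al. [2017] asked whether a given agent can obtain a given good when trades follow a social network, and Saffidine and Wilczynski [2018] parameterized this problem by the number of swaps. Bentert et al. [2019] proved it NP-complete on complete networks, which we use in Section 4. Ito et al. [2022] showed logarithmic inapproximability for shortest improving sequences in which agents trade with a pool of unassigned goods while remaining envy-free. Dunne [2005] obtained exponentially long shortest sequences of rational deals, in a model with side payments and non-additive utilities.

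## 2 Preliminaries

There are $n\ge2$ agents and $m$ goods, and agent $i$ has an additive utility function $u_i$ with non-negative values. An *allocation* $\mathcal A=(A_1,\dots,A_n)$ partitions the goods among the agents. It is *$s$-balanced* if $|A_i|=s$ for all $i$. Agent $i$ is *EF1 towards* agent $j$ if $A_j$ is empty or $u_i(A_i)\ge u_i(A_j\setminus\{g\})$ for some $g\in A_j$. The allocation is *EF1* if this holds for all $i$ and $j$.

An exchange of $g\in A_i$ for $h\in A_j$ is *beneficial* if $u_i(h)>u_i(g)$ and $u_j(g)>u_j(h)$. The *optimal number of beneficial exchanges* is the length of a shortest beneficial sequence from the initial allocation to an EF1 allocation, or $\infty$ if there is none. Thus $f_{\rm ben}(n,s)$ is the largest finite optimal number over all instances with $n$ agents and an $s$-balanced initial allocation.

We imagine that each agent places a *token* on every good she holds. An exchange makes two tokens trade places, and a token always belongs to the same agent.

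The bound of Yuen et al. [2024, App. B] can be sharpened slightly for $s$-balanced allocations.

**Proposition 2.1.** *Every beneficial sequence that starts from an $s$-balanced allocation has length at most $m(m-s)/2$.*

*Proof.* Let each agent rank the goods from $1$ to $m$ by increasing utility, breaking ties arbitrarily. The sum of the ranks of her $s$ goods lies in an interval of length $s(m-s)$. Each beneficial exchange increases two of these $n$ sums. ∎

Our main construction is ordinal. In a *market*, each agent has a *list* of distinct goods, ordered from worst to best, which includes the goods she initially holds. An exchange is *admissible* if each of its two agents receives a good that appears later on her list than the one she gives away. The next lemma converts a market into a fair division instance.

**Lemma 2.2.** *Let $s\ge2$, and consider a market with at most $n-1$ agents, each holding at most $s$ goods. Let $Y$ consist of the last one or two goods on the list of an agent $a$, and suppose that she holds no good of $Y$. One can construct, in time polynomial in $m=ns$, an instance with $n$ agents and an $s$-balanced initial allocation such that:*

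*(a) the beneficial sequences are exactly the admissible sequences of the market;*

*(b) such a sequence ends in an EF1 allocation if and only if $a$ then holds a good of $Y$;*

*(c) one unrestricted exchange leads to an EF1 allocation.*

*Proof.* Add agents with empty lists until there are $n$ agents, and add unlisted goods until everyone holds $s$ goods. Let $D$ be the bundle of one added agent. Write $r_i(g)$ for the position of $g$ on the list of $i$, with $r_i(g)=0$ if $g$ is absent. Set $u_i(g)=sm+r_i(g)$ for $i\ne a$, and

$$u_a(g)=\begin{cases}3sm+r_a(g)&\text{if } g\in Y,\\ 3m&\text{if } g\in D,\\ r_a(g)&\text{otherwise.}\end{cases}$$

The owner of $D$ is indifferent among all goods, so she never trades. Every other added good has the lowest possible utility for everyone, so nobody accepts it. On the original goods, the utilities agree with the lists. This proves (a).

Each agent $i\neq a$ is EF1 towards everyone in every $s$-balanced allocation, because $s\cdot sm\ge(s-1)(sm+m)$. If $a$ holds a good of $Y$, then so is she: any other bundle is worth at most $3sm$ to her once the other good of $Y$, if present, is removed. This proves (c) and one direction of (b). If $a$ holds no good of $Y$ after a beneficial sequence, then her utility is at most $sm<3m(s-1)$, so she is not EF1 towards the owner of $D$. ∎

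## 3 Worst-Case Bounds

We consider two agents, a constant number of agents, and a general number of agents in turn.

### 3.1 Two Agents

With two agents, shortcuts always exist, and we can determine the worst case exactly. It is about twice the value $\lfloor s/2\rfloor$ that Yuen et al. [2024] found for unrestricted exchanges.

**Theorem 3.1.** *For every $s\ge4$, we have $f_{\rm ben}(2,s)=s-2$.*

*Proof.* Write $g\prec h$ if $u_1(g)<u_1(h)$ and $u_2(g)>u_2(h)$. This relation is transitive. Suppose that a beneficial sequence leads from $\mathcal A$ to an EF1 allocation $\mathcal B$, and draw an arc $g\to h$ each time agent 1 gives $g$ for $h$. Outdegree minus indegree equals $1$ on $A_1\setminus B_1$, equals $-1$ on $B_1\setminus A_1$, and is zero elsewhere. Hence directed paths match the first set to the second. By transitivity, $\mathcal B$ arises from $\mathcal A$ by beneficial exchanges of disjoint pairs.

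If there are at most $s-2$ pairs, we are done. Otherwise, consider $s-1$ of them. For each agent, mark one of these pairs on which her gain is largest. Since $s-1\ge3$, some pair is unmarked; exchange the other $s-2$. On the goods of these $s-1$ pairs neither agent is envious, because her advantage on her marked pair covers her disadvantage on the unexchanged pair. Each bundle contains only one further good, so the allocation is EF1.

For the lower bound, describe a good by its utilities $(u_1,u_2)$. Give agent 1 $s$ goods of type $(0,1)$. Give agent 2 $s-2$ goods of type $(1,0)$ and two of type $(s-2,1)$. In every beneficial exchange, agent 1 gives a good of type $(0,1)$ for one of type $(1,0)$. After $t$ exchanges, she is EF1 towards agent 2 exactly when $t\ge(s-2-t)+(s-2)$, that is, when $t=s-2$. At that point agent 2 is not envious. ∎

### 3.2 Constant Number of Agents

A third agent already makes the worst case quadratic. In the following instance, the tokens of agent 1 climb a chain of goods. Both of her trading partners rank this chain almost as she does, so her tokens can only climb one good at a time. A second set of goods is used to restore the chain after each climb.

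**Theorem 3.2.** *Let $n\ge3$, $s\ge14$, and $L=\lfloor(s-2)/12\rfloor$. Then $f_{\rm ben}(n,s)\ge L(L+1)$. This is witnessed by an instance in which two unrestricted exchanges lead to EF1.*

*Proof.* Let $\sigma(x)=2$ for even $x$ and $\sigma(x)=3$ for odd $x$. We use goods $z_0,\dots,z_{L+1}$ and $e_{-2},\dots,e_{L+3}$. Those with index in $\{1,\dots,L\}$ have one copy each, and the other eight have $3L$ copies each. Initially:

- agent 1 holds all copies of $z_0$, $e_{L+1}$, $e_{L+2}$, and $e_{L+3}$;
- agent $\sigma(x)$ holds all copies of $z_x$ for $1\le x\le L+1$, and holds $e_x$ for $1\le x\le L$;
- agent $\sigma(x+1)$ holds all copies of $e_x$ for $x\le0$.

Set $r_1(z_x)=x+1$ and $r_1(e_x)=2L+6-x$. For $i\in\{2,3\}$, set

$$\big(r_i(z_x),\,r_i(e_x)\big)=\begin{cases}(2x+6,\ 2x+5)&\text{if }\sigma(x)=i,\\(2x+9,\ 2x+10)&\text{otherwise.}\end{cases}$$

Let $P_1$ consist of the copies of $z_{L+1}$ and all $e$-goods. For $i\in\{2,3\}$, let $P_i$ consist of the copies of those $e_x$ with $x>L$ and $\sigma(x)=i$. Choose $W>2\max_i\sum_g r_i(g)$. Put $v_i(g)=r_i(g)+W$ for $g\in P_i$, and $v_i(g)=r_i(g)$ otherwise.

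Consider the following round of exchanges.

1. For $x=1,\dots,L+1$, agent 1 gives $z_{x-1}$ to $\sigma(x)$ for $z_x$.
2. For $x=1,\dots,L$, agent $\sigma(x)$ gives $e_x$ to $\sigma(x+1)$ for $z_x$.
3. For $x=L+3,L+2,\dots,1$, agent 1 gives $e_x$ to $\sigma(x)$ for $e_{x-3}$.

Each exchange increases $v_i$ for both participants. The round returns every single-copy good to its initial owner, and takes one copy of each other good away from its initial owner. We can therefore perform $3L$ rounds. Call the result $\mathcal B^*$, and let $\theta_i=v_i(B_i^*)-v_i(B^*_{i+1})$, where the agents $1,2,3$ are indexed cyclically.

We now complete the instance. On the goods above, $u_i=v_i$ for $i\le3$. Choose $U>\max_i\sum_gv_i(g)$, and give each agent $i\le3$ two copies of a new good $o_i$, where

$$u_i(o_i)=U,\qquad u_i(o_{i+1})=2U+\theta_i>U,\qquad u_i(o_{i-1})=0.$$

Agents $4,\dots,n$ value nothing. Every agent holds at most $12L+2\le s$ goods so far, and we fill all bundles to size $s$ with goods that nobody values. We extend each $v_i$ by zero to the new goods.

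The new goods never move in a beneficial sequence. This is clear for the worthless ones. In the first exchange involving an $o$-good, some agent $i$ would give away $o_i$. She would do so only for $o_{i+1}$, whose owner has utility zero for $o_i$. It follows that an allocation $\mathcal B$ reached by beneficial exchanges is EF1 if and only if

$$v_i(B_i)-v_i(B_{i+1})\ge\theta_i\qquad\text{for } i=1,2,3.\tag{1}$$

In particular, the $3L$ rounds above lead to EF1.

Conversely, suppose that a beneficial sequence ends in $\mathcal B$ satisfying (1). By the choice of $W$,

$$|P_i\cap B_i|-|P_i\cap B_{i+1}|\ \ge\ |P_i\cap B^*_i|-|P_i\cap B^*_{i+1}|.$$

For $i\in\{2,3\}$ the right-hand side is $|P_i|$, so $P_i\subseteq B_i$. For $i=1$ it is at least $12L-|P_2|-L$. Since $P_2\subseteq P_1\cap B_2$, we get $|P_1\cap B_1|\ge11L$. Only $10L$ of the $e$-goods lie outside $P_2\cup P_3$, so agent 1 holds at least $L$ copies of $z_{L+1}$.

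Agent 1 prefers every $e$-good to every $z$-good. Hence each of her tokens that ends on $z_{L+1}$ started on $z_0$ and visited only $z$-goods. When it moves from $z_x$ to $z_y$, the trading partner must prefer $z_x$ to $z_y$. This requires $2x+9>2y+6$, so $y\le x+1$. Each of these tokens therefore moves $L+1$ times, giving at least $L(L+1)$ exchanges.

Finally, two unrestricted exchanges can pass one copy of $o_{i+1}$ to agent $i$ for each $i\le3$. Each of these agents then has utility at least $U$, and every other bundle contains at most one $o$-good that she values. This allocation is EF1. ∎

### 3.3 General Number of Agents

We come to our main result.

**Theorem 3.3.** *Let $k\ge153$ be an odd multiple of $3$, let $n\ge3k^{10}$ and $s\ge2$, and let $m=ns$. Then*

$$f_{\rm ben}(n,s)\ge\Big(1-\frac{151}{k}\Big)\frac{m^2}{2}.$$

*This is witnessed by an instance in which one unrestricted exchange leads to EF1. In particular, $f_{\rm ben}(n,s)=(1/2-O(n^{-1/10}))m^2$, uniformly in $s\ge2$.*

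The last sentence follows by taking $k$ as large as possible and applying Proposition 2.1. By Lemma 2.2, the rest follows from a statement about markets.

**Theorem 3.4.** *Let $k$ and $n$ be as in Theorem 3.3, let $s\ge1$, and let $m=ns$. There is a market with at most $n-1$ agents, each holding at most $s$ goods, with the following property. Some agent, who holds just one good, can obtain the last good on her list by an admissible sequence, but every such sequence has length at least $(1-151/k)m^2/2$. The market and one such sequence can be computed in time polynomial in $m$.*

The construction has three parts. Almost all tokens circulate on a hexagonal *grid*, each visiting almost all of its goods. The grid has many long shortcuts but no short ones. To make the long shortcuts unaffordable, we attach nine small *machines*, in which *messenger* tokens can advance only when grid tokens stop at designated checkpoints. Finally, one agent, the *claimant*, can obtain her target only if the messengers advance so far that almost no checkpoint is skipped.

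**Parameters.** Let $K=k^2$ and $q=k^3$. Let $p$ be the largest integer with $p\equiv1\pmod{(q+1)(q+2)}$ and $2pq\le(1-24/k)m$, and put $Q=pq$. Since $2q(q+1)(q+2)\le3k^9\le m/k$, we have

$$(1-25/k)\,m\le2Q\le(1-24/k)\,m.\tag{2}$$

In particular $p>1$, and hence $p>q^2$. Let $c=2Q/(3K)$, which is an integer, and let $R=\lfloor c(1-1/k)\rfloor-s$. As $c/k\ge m/(6q)\ge s$, we have

$$R+s\le c\,(1-1/k)\qquad\text{and}\qquad R-s\ge c\,(1-4/k).\tag{3}$$

We first describe how the tokens are meant to move, and then define the agents and their lists from this schedule.

**The grid.** The *grid goods* are $b_x$ and $w_x$ for $x\in\mathbb Z_Q$. Let $(a_0,a_1,a_2)=(0,1,q+2)$, with indices modulo 3, and let $d_i=a_i-a_{i-1}$. Thus

$$d_0=-(q+2),\qquad d_1=1,\qquad d_2=q+1.$$

These three numbers are pairwise coprime, coprime to $Q$, and congruent to $1$ modulo $3$.

For each $x$ and $i$, join $b_x$ to $w_{x+a_i}$ by an edge of *type* $i$. The *steps*

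$$b_x\to w_{x+a_i}\to b_{x+d_i}\qquad(x\in\mathbb Z_Q)$$

form a directed cycle $C_i$ through all $2Q$ grid goods, alternating between types $i$ and $i-1$. The three cycles leave each grid good along three different edges.

The *phase* of an edge $\{b_x,w_y\}$ is $x+y$ modulo 3. The edges of each phase form a perfect matching, and the phase increases by 1 at every step of each $C_i$. Place a *grid token* on every grid good. Its *class* is the index $i$ for which $C_i$ leaves that good along the edge of phase 0.

In *round* $t=0,1,\dots$, we exchange along all edges of phase $t$ modulo 3. Every token of class $i$ then makes one step along $C_i$ per round. A *period* consists of $3K$ rounds. The tokens of class $i$ occupy every third good of $C_i$, and we split them into $K$ *convoys* according to their position on $C_i$ modulo $3K$. Each convoy has $c$ tokens, and in one period each of them moves to the place of the next.

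**Gates and zones.** The *height* of an edge $\{b_x,w_y\}$ is $x$ modulo $q$. For $j\in\{0,\dots,8\}$, we define the following.

- The *gates of machine $j$* are the edges of type $j\bmod3$ and phase 0 whose height lies in $[jq/9,\ jq/9+6K)$.
- *Zone $j$* consists of all edges whose height lies in $[jq/9-2,\ jq/9+6K+2)$ modulo $q$.

An edge in no zone is *free*. Since $q/9\ge17K$, the zones are disjoint and separated by more than two heights. All gates have phase 0, so they are pairwise disjoint. The heights of adjacent edges differ by at most 2 modulo $q$, so every edge that touches a gate of machine $j$ lies in zone $j$.

At the start of every period, the $b$-end of a gate of type $i$ carries a token of class $i$, always from the same convoy. We say that this convoy *serves* the gate. A *segment* of a convoy is the part of $C_i$ from one gate that it serves to the next, including both gates.

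**Lemma 3.5.** *For each class $i$, the following hold.*

*(a) Any $2q$ consecutive steps of $C_i$ contain exactly $2K$ gates of each machine $j\equiv i\pmod 3$ and exactly six gates served by each convoy of class $i$. They contain exactly $F:=2q-18(6K+4)\ge2q(1-60/k)$ free edges.*

*(b) For $j\equiv i\pmod 3$, gates of machine $j$ that are consecutive along $C_i$ are served by different convoys.*

*(c) Every segment has at most $q$ steps, and its steps in any one zone are consecutive.*

*Proof.* The steps of $C_i$ come in pairs that share a $b$-good and hence a height. From one pair to the next, the height changes by $1$ if $i\ne0$ and by $-2$ if $i=0$. Since $q$ is odd and $3K$ divides $q$, the pattern of heights, gates, and convoys repeats every $2q$ steps, and each height occurs twice in that span. This gives the number of free edges.

Call a maximal run of steps in one zone a *passage*, and fix $j\equiv i\pmod 3$. An edge of type $i$ has phase 0 exactly when its height is congruent to $i$ modulo 3. So within a passage through zone $j$, the gates of machine $j$ are six steps apart.

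- If $i\ne0$, there is one such passage per $2q$ steps, and it has $2K$ gates. The first gates of consecutive passages are $2q$ steps apart.
- If $i=0$, there are two such passages per $2q$ steps, each with $K$ gates. Their first gates alternate between the two largest gate heights of the machine, and so are $q+3$ or $q-3$ steps apart.

As $K$ is odd, $K$ gates spaced six steps apart have distinct positions modulo $3K$, so each convoy serves exactly one of them. This proves (a), and proves (b) within a passage. The distance from the last gate of a passage to the first gate of the next is $3$, $6$, or $9$ modulo $3K$, which completes (b).

For (c), note that $C_i$ passes through the nine zones in cyclic order, and every third passage contains a gate served by the given convoy. A segment therefore lies between the start of some passage and the end of the third passage after it. These four passages are in different zones. The heights involved span $q/3+6K+4$ values, so the segment has at most $2(q/3+6K+4)\le q$ steps. ∎

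**The machines.** Fix a machine $j$, and let $i=j\bmod3$. We suppress $j$ in the notation. By Lemma 3.5(a), the machine has $L:=2Kp>4c$ gates. Number them by $x\in\mathbb Z_L$ in their order along $C_i$, and suppose that $C_i$ traverses gate $x$ from $g_x$ to $h_x$.

For each $x\in\mathbb Z_L$, add a *chain good* $z_x$ and a further good $e_x$. Place *messenger* tokens on the $z_x$ with $x$ even, *filler* tokens on the $z_x$ with $x$ odd, and *pump* tokens on all $e_x$.

In the first round of every period, we replace the direct exchanges along the gates by the six stages below. We run the stages first for odd $x$ and then for even $x$. Each stage is completed for all $x$ of the current parity before the next stage begins.

| stage | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| goods exchanged | $g_x,z_x$ | $z_x,z_{x-1}$ | $g_x,e_x$ | $g_x,h_x$ | $h_x,e_{x-2}$ | $h_x,z_{x-1}$ |

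For $x$ of the current parity, the tokens move as follows:

$$\begin{aligned}
\text{grid tokens:}\quad&g_x\to z_x\to z_{x-1}\to h_x\quad\text{and}\quad h_x\to g_x,\\
\text{messenger:}\quad&z_{x-1}\to z_x,\\
\text{filler:}\quad&z_x\to g_x\to e_x\to h_{x+2}\to z_{x+1},\\
\text{pump:}\quad&e_x\to g_x\to h_x\to e_{x-2}.
\end{aligned}$$

The net effect on the grid is unchanged. Over a period, messengers and fillers advance by two indices, and pumps go back by two.

Every token now follows a closed *route*. The route of a convoy of class $i$ is $C_i$, with each gate that it serves replaced by the *detour* $g_x\to z_x\to z_{x-1}\to h_x$. We call the middle move $z_x\to z_{x-1}$ a *checkpoint*. Each machine has four further routes with $Kp$ tokens each: one for messengers, one for fillers, and two for pumps. No route visits a good twice; for convoys, this uses Lemma 3.5(b). In one period, every token moves to the place of the next token on its route.

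**Agents and lists.** On each route, cut the tokens into blocks of $s$ consecutive tokens, with at most one shorter block. Each block is an agent. Her list is the part of the route from the initial good of her rearmost token to the good that her foremost token reaches after $R$ periods.

Such a list spans fewer than $R+s$ gaps between consecutive tokens. Every route has at least $c$ tokens, so (3) shows that no list repeats a good. It also gives two facts that we need later:

- **(L1)** The list of a grid agent covers fewer than $2Q(1-1/k)$ steps of her cycle $C_i$.
- **(L2)** Along the list of a messenger or filler agent, the chain goods appear in cyclic order, and their index advances by less than $2c$ in total.

Finally, number the messenger agents of all machines as $1,\dots,J$, and let $\hat z_\ell$ be the last good on the list of messenger agent $\ell$. Add goods $y_0,\dots,y_J$. For each $\ell\in\{1,\dots,J\}$, append $y_\ell$ and then $y_{\ell-1}$ to the list of messenger agent $\ell$, and add a *helper* who holds $y_\ell$ and has the list $(y_\ell,\hat z_\ell)$. The *claimant* holds $y_0$ and has the list $(y_0,y_1,\dots,y_J)$.

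Call an admissible sequence *successful* if it gives $y_J$ to the claimant. Our schedule yields one. First run $R$ periods; every exchange moves both of its tokens forward on their lists. Then let each messenger agent $\ell$ give $\hat z_\ell$ to her helper for $y_\ell$. Lastly, let the claimant trade with messenger agents $1,\dots,J$ in turn.

We now analyze arbitrary successful sequences. A *service* is an exchange in which a messenger moves from $z_{x-1}$ to $z_x$ while a grid token moves across its checkpoint from $z_x$ to $z_{x-1}$.

**Lemma 3.6.** *Every admissible exchange that moves a messenger between two chain goods is a service.*

*Proof.* By (L2), the messenger moves from some $z_x$ to $z_{x+t}$ with $1\le t\le2c$. The other agent lists $z_{x+t}$ before $z_x$. Pump agents, helpers, and the claimant list at most one chain good. Messenger and filler agents are excluded by (L2), since $L-t>2c$. So the other agent is a grid agent.

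On her route, $z_x$ lies on the detour of a gate $x'\in\{x,x+1\}$, and $z_{x+t}$ lies on the detour of a gate $x''\in\{x+t,x+t+1\}$. If $x'=x''$, then $t=1$ and the exchange is a service. Otherwise, gate $x''$ comes at most $2c+1$ gates after gate $x'$. By Lemma 3.5(a), the distance between them is at most

$$2q\Big(\frac cK+1\Big)=\frac{4Q}{3k}+2q<\frac{2Q}{k}.$$

Her list would have to run the rest of the way around the cycle, from gate $x''$ to gate $x'$, contradicting (L1). ∎

**Lemma 3.7.** *Every successful sequence contains at least $12pQ(1-4/k)$ services.*

*Proof.* Apart from the claimant, only messenger agents list two $y$-goods, and these two have consecutive indices. Hence the claimant receives each of $y_1,\dots,y_J$.

Only helpers list a chain good after a $y$-good, so a messenger can leave the chain only by trading with a helper. Helper $\ell$ must give up $y_\ell$, and she trades only once, with messenger agent $\ell$ or $\ell+1$. The latter would keep $y_\ell$ forever, since it is last on her list. So exactly one token of each messenger agent $\ell$ leaves the chain, and it does so from $\hat z_\ell$. By Lemma 3.6 and the definition of $\hat z_\ell$, that token takes part in at least $2R$ services.

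Messengers move along the chain one good at a time, so they cannot overtake one another there. Consider a messenger that never leaves the chain. It takes part in at least $t-1$ services if the messenger that starts two goods behind it takes part in $t$. Going backwards from any messenger, we find one that leaves within $2s$ tokens. Hence each of the $9Kp$ messengers takes part in at least $2(R-s)$ services. By (3), the total is at least $18Kpc\,(1-4/k)=12pQ(1-4/k)$. ∎

When a grid token moves, it *passes* the part of its route between its old and new goods, and it *crosses* every checkpoint in that part. The *progress* of an exchange is the total number of free edges passed by the grid tokens involved. The next lemma says that there are no short shortcuts.

**Lemma 3.8.** *An admissible exchange in which no checkpoint is crossed has progress at most $2$.*

*Proof.* We may assume that a grid token is involved. Each grid token involved stays within one segment.

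*Case 1: Only one of the two tokens is a grid token.* Both goods are on both agents' lists, so they are chain goods or gate endpoints of a single machine $j$. Each of them therefore touches a step of the segment in zone $j$, or lies on the detour of such a step. By Lemma 3.5(c), all steps in between lie in zone $j$ too. The progress is zero.

*Case 2: The tokens are grid tokens of different classes.* We may call these classes $i$ and $i+1$. Their routes share only grid goods. Give $b_x$ and $w_{x+a_i}$ the label $x$. Steps of type $i$ preserve the label. The other steps of $C_i$ add $d_i$ to it, and the other steps of $C_{i+1}$ add $d_{i+1}$.

Suppose that the tokens pass $\alpha$ and $\beta$ of these other steps, respectively. Since they trade places,

$$\alpha d_i+\beta d_{i+1}\equiv0\pmod Q.$$

By Lemma 3.5(c), we have $0\le\alpha,\beta\le q$. The left-hand side thus has absolute value at most $2q(q+2)<Q$, so it is zero. The numbers $d_i$ and $d_{i+1}$ are coprime, and one of them exceeds $q$ in absolute value. Hence $\alpha=\beta=0$. As types alternate along each cycle, each token passes a single step.

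*Case 3: Both tokens are grid tokens of class $i$.* We show that this is impossible. Define the *position* of a token to be its good if this is a grid good, and $g_x$ if it is on a chain good in the detour of gate $x$. Each of the two moves advances a position by between $0$ and $q$ steps of $C_i$.

For each exchanged good, compare the position of the giving token before the exchange with that of the receiving token after it. For a grid good, they coincide. For a chain good $z_x$, the giver must be on the detour of gate $x+1$ and the receiver on that of gate $x$, since otherwise a checkpoint is crossed. In that case the giver's position is between $1$ and $2q$ steps ahead of the receiver's.

The two moves and these two differences form a closed forward walk on $C_i$ of length at most $6q<2Q$. Its length is positive, because either a chain good is exchanged or both moves join distinct grid goods. This is impossible on a cycle of length $2Q$. ∎

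We can now combine the lemmas.

*Proof of Theorem 3.4.* There are $3K+36$ routes, which carry $2Q+36Kp$ tokens in total, and there are at most $9Kp/s+9$ helpers. Since $Kp=Q/k$, it follows from (2) that the number of agents is at most

$$\frac{2Q}{s}\Big(1+\frac{23}{k}\Big)+3K+46\ \le\ n-\frac nk+3K+46\ \le\ n-1.$$

The market and the successful sequence described above can be computed in time polynomial in $m$.

Consider any successful sequence. Let $T$ be its length, $S$ its number of services, and $\Phi$ its total progress. A grid token that crosses $t\ge1$ checkpoints passes all free edges of $t-1$ consecutive segments. By Lemma 3.5(a), any six consecutive segments contain exactly $F$ free edges. So the token passes at least $F(t/6-1)$ free edges, which also holds trivially for $t=0$. Summing over the $2Q$ grid tokens and applying Lemma 3.7 gives

$$\Phi\ \ge\ F\Big(\frac S6-2Q\Big)\ \ge\ 2q\Big(1-\frac{60}k\Big)\cdot2pQ\Big(1-\frac4k-\frac1p\Big)\ \ge\ 4Q^2\Big(1-\frac{65}k\Big).\tag{4}$$

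On the other hand, each grid token has $6p$ checkpoints on its route and crosses each at most once. There are thus at most $12pQ$ crossings in total. Each service accounts for one, so by Lemma 3.7 all other exchanges account for at most $48pQ/k$.

A service has progress zero. Any other exchange with $t\ge1$ crossings passes free edges in at most $t+2\le3t$ segments, so its progress is at most $3tq$. The remaining exchanges have progress at most 2 by Lemma 3.8. Therefore

$$\Phi\ \le\ 2T+3q\cdot\frac{48pQ}{k}\ =\ 2T+\frac{144Q^2}{k}.\tag{5}$$

From (2), (4), and (5), we conclude that

$$T\ \ge\ 2Q^2\Big(1-\frac{101}k\Big)\ \ge\ \frac{m^2}2\Big(1-\frac{25}k\Big)^2\Big(1-\frac{101}k\Big)\ \ge\ \frac{m^2}{2}\Big(1-\frac{151}k\Big).\qquad∎$$

Using Theorem 3.3 for large $n$ and Theorem 3.2 for the finitely many remaining values of $n$, we obtain the order of growth for every number of agents.

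**Corollary 3.9.** *There are absolute constants $\gamma>0$ and $m_0$ such that $\gamma m^2\le f_{\rm ben}(n,s)\le m^2/2$ whenever $n\ge3$, $s\ge2$, and $m=ns\ge m_0$.*

Theorem 3.4 also covers $s=1$. Add agents who list only their own good until there are $n$ agents, and complete each list to a strict ranking by placing the unlisted goods at the bottom. This gives the following result, which asymptotically matches the upper bound $n(n-1)/2$.

**Corollary 3.10.** *For all large $n$, there is a housing market with $n$ agents and strict preferences, in which any two agents may swap, with the following property. Some agent can obtain her favorite good through beneficial swaps, but every sequence that achieves this has length $(1/2-O(n^{-1/10}))n^2$.*

## 4 Optimal Number of Beneficial Exchanges

Since it is NP-hard to decide whether beneficial exchanges can lead to EF1 at all, approximation is meaningful only when this is guaranteed. We therefore assume that a beneficial sequence reaching EF1 is part of the input. If the initial allocation is not EF1, returning that sequence is an $m^2/2$-approximation by Proposition 2.1. A standard padding argument based on Theorem 3.4 shows that this is essentially the best possible.

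**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. It is NP-hard to distinguish instances whose optimal number of beneficial exchanges is at most $m^\varepsilon$ from those where it is at least $(1/2-\varepsilon)m^2$. This holds even if every agent holds two goods and a beneficial sequence reaching EF1 is given. Consequently, approximation within a factor of $m^{2-\varepsilon}$ is NP-hard under the same conditions.*

*Proof.* We reduce from the following problem, which is NP-complete [Bentert et al., 2019, Thm. 3]. We are given a market in which each of $\nu$ agents holds one good, together with an agent $a$ and a good $y$. The question is whether some admissible sequence gives $y$ to $a$. We may assume that $y$ appears after her initial good on her list. We may also delete everything after $y$ from that list, which does not change the answer.

Fix an odd multiple $k$ of 3 with $151/k\le\varepsilon$, and let $n'=3k^{10}\nu^{\lceil2/\varepsilon\rceil}$. Take the disjoint union of the given market and the market of Theorem 3.4 for $n'$ and $s=2$. Merge $a$ and the claimant into one agent, who holds two goods. Her list consists of the two old lists without their last goods, followed by $y$ and $y_J$. Every other agent lists goods from only one of the two markets, so these markets evolve independently.

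Apply Lemma 2.2 with $n=n'+\nu$, $s=2$, and $Y=\{y,y_J\}$, and supply the successful sequence from Theorem 3.4. This takes polynomial time.

If $a$ can obtain $y$ in the given market, then at most $\nu^2\le m^\varepsilon$ beneficial exchanges lead to EF1. Otherwise, the merged agent must obtain $y_J$. Since $\nu\le\varepsilon n/2$, this takes at least

$$(1-\varepsilon)\frac{(2n')^2}{2}\ \ge\ (1-\varepsilon)\Big(1-\frac\varepsilon2\Big)^2\frac{m^2}{2}\ \ge\ \Big(\frac12-\varepsilon\Big)m^2$$

exchanges. The claim about approximation follows by applying this gap with $\varepsilon/2$ in place of $\varepsilon$. ∎

## 5 Conclusion and Future Work

For agents with additive utilities and bundles of equal size, requiring exchanges to be beneficial roughly doubles the worst-case cost of reaching EF1 when there are two agents, and makes it quadratic when there are three or more. With many agents, the bound $m(m-1)/2$ of Yuen et al. [2024] can be improved only in lower-order terms.

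We have not optimized the error term in Theorem 3.3, which needs a very large number of agents to become small, and its true order remains open. The leading constant for a fixed $n\ge3$ is also open: for three agents, our bounds place $f_{\rm ben}(3,s)$ between roughly $s^2/144$ and $3s^2$. Finally, Theorem 4.1 uses an unbounded number of agents, and it would be interesting to know how well the optimal number of beneficial exchanges can be approximated for three.
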